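\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\kup}{\overline{\kappa}}

\title{Sharp Bounds on Joint Expectations over Potential Outcomes:\\ No Closed Form, but Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $g$ is supermodular or submodular, the sharp bounds on a joint expectation $\E[g(Y_1,Y_0)]$ of potential outcomes have a closed form and can be computed by sorting. This paper studies how far each of these two properties extends. For a polynomial $\psi$ that is bounded below, we prove that the sharp lower bound on $\E[\psi(Y_1-Y_0)]$ has a closed form if and only if $\psi$ is convex. Here a closed form is any expression of polylogarithmic depth built from arithmetic and comparisons, and no complexity conjecture is used. The sharp lower bound on the kurtosis of the individual causal effect has no closed form either, and computing it is NP-hard. Fast computation of joint expectations, in contrast, does extend. For every semialgebraic $g$ and all marginals with $n$ atoms, we compute the sharp bounds, extremal joint distributions, and certificates to $L$ bits of accuracy in deterministic time $n^{1+o(1)}L^{O(1)}$. This covers all moments of the difference and ratio effects and all events defined by polynomial inequalities.
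\end{abstract}

\section{Introduction}

A randomized experiment identifies the distribution of each potential outcome (PO), $Y_1$ and $Y_0$, but not their joint distribution. Most measures of effect heterogeneity depend on the joint distribution through expectations $\E[g(Y_1,Y_0)]$. Examples are the moments of the individual causal difference effect (ICDE) $Y_1-Y_0$ and of the individual causal ratio effect (ICRE) $Y_1/Y_0$. Without further assumptions, all that the experiment can tell us about such a quantity is its smallest and largest value compatible with the marginals. These are its sharp bounds.

\citet{KT2026} show, building on \citet{Cambanis1976} and \citet{Tchen1980}, that the comonotonic and countercomonotonic couplings give the sharp bounds for supermodular and submodular $g$. Their bounds are in closed form and cost $O(n\log n)$ time for $n$ observations. The general alternative is a linear program with order $n^2$ variables \citep{Gao2025}. Their bounds on odd moments, skewness, and kurtosis are not sharp, and they leave wider classes of $g$ as an open problem. The loss can be large. For the LaLonde data they estimate the kurtosis of the ICDE at about $77$ under comonotonicity, but without that assumption their bounds run from $0$ to about $10^8$.

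In this paper, we separate the open problem into two questions: whether the closed forms extend, and whether the speed extends. The answers are opposite. In a broad class of functions of the ICDE, the known closed form is the only one there is. Nevertheless, every function that is defined by polynomial inequalities can be bounded sharply in almost the time needed to sort the data. Table~\ref{tab:summary} places these results among earlier ones.

\begin{table}[tb]
\centering
\caption{Summary of results on sharp bounds. Times omit factors polynomial in the number of bits.}
\label{tab:summary}
\small
\begin{tabular}{>{\centering\arraybackslash}p{5cm}|>{\centering\arraybackslash}p{4.7cm}>{\centering\arraybackslash}p{4.3cm}}
\hline
Research & Target & Result\\
\hline\hline
\citet{Cambanis1976,KT2026} & Super- or submodular $g$ & Closed form\\
\citet{Makarov1982,Fan2010} & CDF of the ICDE & Closed form\\
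\citet{McCann1999,Delon2012} & Concave function of $|\mathrm{ICDE}|$ & Dedicated algorithms\\
\citet{Chen2022,Brand2023} & Arbitrary $g$ & Time $n^{2+o(1)}$\\
\hline
Theorem~\ref{thm:dichotomy} & Nonconvex polynomial of the ICDE, bounded below & Lower bound has no closed form\\
Theorem~\ref{thm:kurt} & Kurtosis of the ICDE & Lower bound has no closed form and is NP-hard\\
Theorem~\ref{thm:alg} & Semialgebraic $g$ & Time $n^{1+o(1)}$\\
\hline
\end{tabular}
\end{table}

Our contributions are the following:
\begin{itemize}
\item We prove a converse to the classical bounding theorem. Among polynomials of the ICDE that are bounded below, submodularity is necessary for the sharp lower bound to have any closed form.
\item We prove that the sharp lower bound on the kurtosis of the ICDE has no closed form and is NP-hard to compute, already for two treatment arms and a scalar outcome.
\item We give an almost-linear-time algorithm for the sharp bounds of every semialgebraic $g$. It also yields the sharp upper bound on the kurtosis, and an approximation scheme for the lower bound.
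\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Notation and Background}

\noindent{\bf Marginals and couplings.}
Until Section~\ref{sec:est}, the POs have finite supports. The treated outcome $Y_1$ has atoms $y_{1,1}<y_{1,2}<\cdots$ with probabilities $p_i>0$. The control outcome $Y_0$ has atoms $y_{0,1}<y_{0,2}<\cdots$ with probabilities $q_j>0$. We write $n$ for the total number of atoms and $g_{ij}=g(y_{1,i},y_{0,j})$. A coupling is a joint distribution with these marginals, and the couplings form a polytope $\Pi$. We repeatedly use the integrality of this polytope: if all $p_i$ and $q_j$ are multiples of $1/M$, then so are the entries of every vertex of $\Pi$.

\noindent{\bf Causal effects.}
The mean $\E[Y_1-Y_0]$ is the same under all couplings. Let $D=Y_1-Y_0-\E[Y_1-Y_0]$ be the centered ICDE and let $\mu_k=\E[D^k]$. When $\mu_2>0$, the kurtosis of the ICDE is $\kappa=\mu_4/\mu_2^2$.

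\noindent{\bf Modularity.}
A matrix $(g_{ij})$ is submodular if $g_{ij}+g_{i'j'}\le g_{ij'}+g_{i'j}$ whenever $i\le i'$ and $j\le j'$. It is supermodular if the reverse inequality holds. For continuous $\psi$, the function $\psi(y_1-y_0)$ is submodular on all supports exactly when $\psi$ is convex.

\noindent{\bf Network flows.}
A network is a directed graph with a supply $s(v)$ at each node $v$. A flow assigns a number $f_e\ge0$ to each arc $e$ so that outflow minus inflow equals $s(v)$ at every node. We use the following theorem of \citet{Brand2023}, which derandomizes that of \citet{Chen2022}. In a network with $m$ arcs whose supplies, capacities, and costs are integers of absolute value at most $2^L$, a minimum-cost flow can be found deterministically in time $m^{1+o(1)}L^{O(1)}$. The flow can be taken to be integral within the same time \citep{Kang2015}.

\section{Sharp Bounds on Joint Expectations over POs}

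We first define our target.
\begin{definition}[Sharp bounds]
The sharp bounds on $\E[g(Y_1,Y_0)]$ are $\lo(g)=\min_{\pi\in\Pi}\E_\pi[g]$ and $\up(g)=-\lo(-g)$. The sharp bounds $\klo$ and $\kup$ on the kurtosis are the infimum and supremum of $\kappa$ over the couplings with $\mu_2>0$.
\end{definition}
\noindent For submodular $g$, the minimum is attained by the comonotonic coupling \citep{Cambanis1976,Tchen1980}. With $P_i=p_1+\dots+p_i$, $Q_j=q_1+\dots+q_j$, and $P_0=Q_0=0$, this gives
\begin{equation}\label{eq:como}
\lo(g)=\sum_{i,j}g_{ij}\max\big\{0,\ \min\{P_i,Q_j\}-\max\{P_{i-1},Q_{j-1}\}\big\}.
\end{equation}

To prove that no such expression exists for another $g$, we must say what a closed form is. A \emph{circuit} starts from its inputs and from real constants, and applies finitely many gates of the types $a+b$, $a-b$, $ab$, $a/b$ (with $a/0=0$), and ``if $a>0$ then $b$ else $c$''. Its \emph{depth} is the length of its longest chain of gates.

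\begin{definition}[Closed form]\label{def:closed}
A bound has a closed form if there is a constant $c$ with the following property. For every pair of supports with $n$ atoms in total, some circuit of depth at most $c(\log_2n)^c$ computes the bound from the probabilities $p_i$ and $q_j$.
\end{definition}
\noindent The circuit and its constants may depend on the supports in any way, so every function of the atoms is available for free. A sum, maximum, or minimum of polynomially many terms has depth $O(\log n)$, and so does the evaluation of a marginal CDF or quantile function. Any bounded nesting of these operations is therefore a closed form. This includes Eq.~\eqref{eq:como}, the bounds of \citet{Makarov1982}, and the non-sharp kurtosis bounds of \citet{KT2026}.

\subsection{Why are supermodular and submodular functions not enough?}

Many quantities of interest lie outside both classes. The mixed derivative of $(y_1-y_0)^3$ changes sign on the diagonal. The same happens along a ray for $(y_1/y_0-a)^2$ with $a>0$, which measures the spread of the ICRE around $a$.

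The kurtosis is a less obvious case. Both $D^2$ and $D^4$ are submodular, but bounding them separately ignores that they are evaluated under the same coupling. Since $\mu_2^2/\mu_4=\max_{s\ge0}(2s\mu_2-s^2\mu_4)$, the sharp lower bound satisfies
\begin{equation}\label{eq:kurt}
1/\klo=1-\min_{s\ge0}\ \lo\big((sD^2-1)^2\big).
\end{equation}
This lower bound determines whether the marginals alone force the effects to be heavy-tailed. By Eq.~\eqref{eq:kurt}, it is governed by a nonconvex function of the ICDE with two minima. The same representation shows that $1/\kappa$, set to $0$ when $\mu_2=0$, is convex on $\Pi$. Hence $\klo$ is attained at a vertex of $\Pi$.

\section{Nonexistence of Closed Forms}

We consider functions of the ICDE that touch a supporting line at two places.

\begin{assumption}[Double well]\label{ass:well}
The function $\psi:\mathbb{R}\to\mathbb{R}$ is continuous. There are an affine function $\ell\le\psi$ and points $d_-<d_+$ such that $\psi-\ell$ vanishes at $d_-$ and $d_+$ and is positive outside $[d_-,d_+]$. Near each of the two points, $\psi-\ell$ is strictly decreasing on the left and strictly increasing on the right.
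\end{assumption}
\noindent The basic example is $\psi(d)=(d^2-1)^2$.

\begin{theorem}\label{thm:well}
Let $g(y_1,y_0)=\psi(y_1-y_0)$, where $\psi$ satisfies Assumption~\ref{ass:well}. For every large $n$, there are marginals with at most $n$ atoms for which the following two statements hold.

\noindent (A). As probability is moved from one particular control atom to another, $\lo(g)$ traces a piecewise linear function with $2^{\Omega(\sqrt n)}$ pieces.

\noindent (B). Every circuit that computes $\lo(g)$ on these supports has depth $\Omega(n^{1/4})$.
\end{theorem}
\noindent Statement (A) does not depend on Definition~\ref{def:closed}. For comparison, the expression in Eq.~\eqref{eq:como} has $O(n^2)$ pieces along any line, because its slope changes only when some $P_i$ crosses some $Q_j$. Exponentiating the atoms transfers the theorem to the ICRE, for example to $g=(y_1/y_0-1)^2(y_1/y_0-2)^2$.

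Theorem~\ref{thm:well} yields a converse to the classical bounding theorem.

\begin{theorem}\label{thm:dichotomy}
Let $g(y_1,y_0)=\psi(y_1-y_0)$. Suppose that $\psi$ is a polynomial that is bounded below, or a real-analytic function with $\psi(d)/|d|\to\infty$ as $|d|\to\infty$. Then the following are equivalent:

\noindent (A). $\psi$ is convex, that is, $g$ is submodular.

\noindent (B). The comonotonic coupling attains $\lo(g)$ for all marginals.

\noindent (C). $\lo(g)$ has a closed form.
\end{theorem}
\noindent Within this class, \emph{either comonotonicity gives the sharp lower bound or no closed form does}. Some growth condition is needed, since for concave $\psi$ the countercomonotonic coupling gives a closed form.

\subsection{Encoding a network in two marginal distributions}

The proof rests on three lemmas. The first gives a small planar network whose minimum cost touches a parabola exponentially often.

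Let $w_1,\dots,w_m$ be positive integers with $w_k>w_1+\dots+w_{k-1}$. The network $\mathcal{F}(w;t)$ has nodes $A_k,B_k$ for $0\le k\le m$. For $1\le k\le m$, its $k$th layer consists of the arcs
\begin{equation}\label{eq:arcs}
A_k\to A_{k-1},\qquad B_k\to A_{k-1},\qquad B_{k-1}\to A_k,\qquad B_{k-1}\to B_k .
\end{equation}
The supplies are $s(A_{k-1})=-w_k$ and $s(B_{k-1})=w_k$, together with $s(A_m)=t$ and $s(B_m)=-t$. Let $r_k$ be the total flow on the first two arcs of layer $k$. The cost of a flow is the affine function $C(f)=\sum_{k=1}^m(2w_kr_k-w_k^2)$.

\begin{lemma}\label{lem:fold}
The network $\mathcal{F}(w;t)$ is planar with maximum degree at most four, and $A_m$ and $B_m$ lie on its outer face. For integer $t$, it has a flow if and only if $|t|\le\sum_kw_k$, and it then has an integer flow. Every flow satisfies $f_e\le\sum_kw_k$ and $C(f)\ge t^2$. A flow with $C(f)=t^2$ exists if and only if $t=\sum_k\pm w_k$ for some choice of signs, and it can then be chosen integral.
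\end{lemma}

The second lemma turns flows into couplings. We call a network \emph{admissible}, with integer bound $U$ and distinguished arc $e^*$, if it meets three conditions. It is connected and planar with maximum degree at most four. Its supplies are integers, and they are positive at nodes without incoming arcs. It has a flow, and every flow is less than $U$ on every arc. A site $z\in\mathbb{Z}^2$ is even or odd according to the parity of $z_1+z_2$, and two sites are adjacent if they are at distance one.

\begin{lemma}\label{lem:grid}
Given an admissible network with $N$ nodes, one can construct in polynomial time a set of $O(N^2)$ sites with positive integer masses such that the following statements hold.

\noindent (A). Nodes are even sites. Arcs are internally disjoint paths of even length whose first two edges are collinear. Any two adjacent sites are consecutive on one of these paths.

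\noindent (B). The odd sites and the even sites have the same total mass $M$. The sites and $M$ do not depend on the supplies, and the masses are affine in the supplies.

\noindent (C). The couplings of the odd and even masses that use only adjacent pairs correspond one-to-one to the flows. Starting from the tail, the edges of the path of arc $e$ carry $f_e,\ U-f_e,\ f_e,\ \dots,\ U-f_e$.

\noindent (D). Under such a coupling, the mass on horizontal edges minus the mass on vertical edges equals $\omega+4\sigma f_{e^*}$. Here $\sigma\in\{-1,1\}$ and the integer $\omega\in[-M,M]$ depend on neither the flow nor the supplies.
\end{lemma}
\noindent Odd sites will be treated atoms and even sites will be control atoms. The two wells let a scalar outcome encode both coordinates of a site. One coordinate is stored at the scale of the distance between the wells, and the other at a much finer scale. A pair of atoms is then cheap exactly when its sites are adjacent.

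The third lemma limits how often a shallow circuit can oscillate.

\begin{lemma}\label{lem:parity}
A circuit with a single input $t$, whose output lies in $\{0,1\}$ for all real $t$ and equals the parity of $t$ on $\{1,\dots,2^m-1\}$, has depth $\Omega(\sqrt m)$.
\end{lemma}

\subsection{Hardness for the kurtosis of ICDE}

The kurtosis involves the square of the variance. This lets us add one concave term to the cost of a flow.

\begin{lemma}\label{lem:kurt}
Take an admissible network with $N$ nodes, and let $J(f)=c_0+\sum_ec_ef_e-2f_{e^*}^2$ have integer coefficients and be nonnegative on all flows. One can construct in polynomial time rational marginals that are symmetric about zero and have $O(N^2)$ atoms, together with rational numbers $\kappa^*$ and $\zeta>0$, such that
\[
\klo\le\kappa^*-\zeta\ \text{ if $J$ vanishes at some integer flow},\qquad \klo\ge\kappa^*+\zeta\ \text{ otherwise}.
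\]
The atoms and $\kappa^*$ do not depend on the supplies, and the probabilities are affine in the supplies.
\end{lemma}

\begin{theorem}\label{thm:kurt}
The following two statements hold, even if both marginals are symmetric about zero.

\noindent (A). The bound $\klo$ has no closed form. On some supports with at most $n$ atoms, every circuit that computes it has depth $\Omega(n^{1/4})$.

\noindent (B). Given rational marginals and a rational $\kappa^*$, written in binary, it is NP-complete to decide whether $\klo\le\kappa^*$.
\end{theorem}
\noindent Statement (B) also addresses formulas outside Definition~\ref{def:closed}, such as those with radicals or integrals. Because of the margin $\zeta$ in Lemma~\ref{lem:kurt}, no formula for $\klo$ can be evaluated to $L$ digits in time polynomial in $L$ and the input length, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Comparison with previous results}

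Exact solutions outside the two modular classes are known for the CDF of the ICDE \citep{Makarov1982,Fan2010}, for concave functions of the distance \citep{McCann1999}, for certain odd costs with equal marginals \citep{Plakhov2004}, and under monotone treatment response \citep{Nutz2022}. \citet{KT2025} give non-sharp bounds on the kurtosis from the marginal distributions, and \citet{Hashimoto2026} bound central moments when only marginal moments are known. We know of no earlier result that rules out a closed form, or proves NP-hardness, for a fixed statistic of the ICDE with two scalar marginals.

Several ingredients come from combinatorial optimization. Parametric flows with exponentially many breakpoints are due to \citet{Zadeh1973} and \citet{Carstensen1983}. Our network is a variant of the counting gadget of \citet{Disser2015}, who also pair two gadgets to encode \textsc{Partition}, and we analyze it through the repeated reflections of \citet{BenTal2001}. Deducing depth bounds from the number of breakpoints is the method of \citet{Mulmuley1999}. Minimizing a quadratic with one negative eigenvalue over a general polytope is NP-hard \citep{Pardalos1991}. In those works the network or polytope is part of the input. Here the function is fixed and all couplings are allowed, so the instance must be encoded in two distributions on the real line. That encoding is the new step.

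\section{Bounding Joint Expectations over POs in Almost-Linear Time}

We now show that the absence of a closed form does not force us to solve a linear program of quadratic size.

\begin{assumption}[Semialgebraic $g$]\label{ass:semi}
The graph of $g(y_1,y_0;\vartheta)$ is a fixed finite Boolean combination of polynomial inequalities with integer coefficients. Here $\vartheta$ is a vector of parameters of fixed length, such as a threshold or a centering constant.
\end{assumption}
\noindent This class contains all polynomials and is closed under sums, products, quotients, roots, absolute values, and indicators of inequalities. We set $g=0$ where it is undefined. No continuity is required. An input has \emph{precision $L$} if the atoms, probabilities, and parameters are multiples of $1/M$ for an integer $M\le2^L$, and these numbers and all $g_{ij}$ are at most $2^L$ in absolute value. Constants below may depend on $g$.

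\begin{theorem}\label{thm:alg}
Under Assumption~\ref{ass:semi}, there is a deterministic algorithm that takes an input of precision $L$ with $n$ atoms and runs in time $n^{1+o(1)}L^{O(1)}$. It returns a coupling $\pi$ whose entries are multiples of $1/M$, and numbers $u_i,v_j$ with $u_i+v_j\le g_{ij}$ for all $i,j$, such that
\begin{equation}\label{eq:cert}
\sum_ip_iu_i+\sum_jq_jv_j\ \le\ \lo(g)\ \le\ \E_\pi[g]\ \le\ \sum_ip_iu_i+\sum_jq_jv_j+2^{-L}.
\end{equation}
If the $g_{ij}$ have a common denominator of at most $2^L$, then $\pi$ can be made exactly optimal within the same time.
\end{theorem}
\noindent The coupling is returned as a list of its nonzero entries. Applying the theorem to $-g$ gives $\up(g)$.

The starting point is that a semialgebraic function is supermodular or submodular away from a bounded number of monotone curves. The \emph{size} of a family of rectangles $I\times I'$ of index pairs is $\sum(|I|+|I'|)$.

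\begin{lemma}\label{lem:blocks}
Under Assumption~\ref{ass:semi}, one can partition the index pairs in time $nL^{O(1)}$ into a family of rectangles of size $O(n\log n)$, on each of which $(g_{ij})$ is supermodular or submodular.
\end{lemma}
\noindent The rectangles cannot be solved separately, because we do not know how each atom's probability is divided among them. Instead, we use them to describe all nearly tight dual constraints at once.

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{ass:semi}, let $u_i$, $v_j$, and $\tau>0$ be rationals of $O(L)$ bits, and suppose that $S_{ij}=g_{ij}-u_i-v_j\ge0$ for all $i,j$. In time $nL^{O(1)}$, one can find a family of rectangles of size $O(n\log^2n)$ whose union contains $\{(i,j):S_{ij}\le\tau\}$ and is contained in $\{(i,j):S_{ij}\le3\tau\}$.
\end{lemma}
\noindent Applying Lemma~\ref{lem:cover} at dyadic values of $\tau$ gives a sparse network whose path costs approximate $S$ from below within a constant factor. Solving the flow problem on this network closes a constant fraction of the gap in Eq.~\eqref{eq:cert}. Hence $O(L)$ rounds suffice.

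\subsection{Bounds for the moments of ICDE and ICRE}

\begin{corollary}\label{cor:moments}
In time $n^{1+o(1)}L^{O(1)}$, one can compute the exact sharp bounds on any fixed moment or central moment of the ICDE, and on the probability of any fixed event defined by polynomial inequalities in $(Y_1,Y_0)$. For positive outcomes, one can compute the sharp bounds on the expectation of any fixed polynomial of the ICDE and ICRE to within $2^{-L}$. These statements remain true if the couplings are required to be supported on a fixed semialgebraic set, such as $\{y_1\ge y_0\}$.
\end{corollary}

\begin{corollary}\label{cor:kurt}
Suppose that $\mu_2>0$ under every coupling.

\noindent (A). The bound $\kup$ can be computed to within $2^{-L}$ in time $n^{1+o(1)}L^{O(1)}$.

\noindent (B). For $2^{-L}\le\varepsilon\le1$, the bound $\klo$ can be computed to within a factor $1+\varepsilon$ in time $\varepsilon^{-1/2}n^{1+o(1)}L^{O(1)}$.
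\end{corollary}
\noindent The two ends of the identified interval for the kurtosis thus differ in complexity. By the proof of Theorem~\ref{thm:kurt}, the factor $\varepsilon^{-1/2}$ in (B) cannot be replaced by a power of $\log(1/\varepsilon)$ unless $\mathrm{P}=\mathrm{NP}$.

\medskip
\noindent{\bf Comparison with existing algorithms.}
Running a fast flow algorithm on all pairs takes time $n^{2+o(1)}L^{O(1)}$. For equally weighted atoms, the scaling method of \citet{Sharathkumar2012} needs about $n^{3/2}$ operations of a dynamic weighted nearest-neighbor structure. The faster exact methods on the line that we know of are tied to particular costs. A recent example is the near-linear algorithm of \citet{Angrick2026} for partial transport with cost $|y_1-y_0|^p$. Theorem~\ref{thm:alg} reaches the optimal exponent for all semialgebraic costs and arbitrary weights. Combining rectangle covers with fast flow algorithms was proposed by \citet{Cabello2024} for matching problems without costs. Repeatedly improving an approximate dual solution is in the spirit of cost scaling and of \citet{Zuzic2023}.

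\section{Estimating Sharp Bounds}\label{sec:est}

Given $N^T$ treated and $N^C$ control observations, we apply Theorem~\ref{thm:alg} to the empirical marginals, so that $n\le N^T+N^C$. Ties only merge atoms, so the outcome may be discrete, continuous, or mixed. The algorithm computes the same value as the linear program over all pairs and inherits its statistical properties. For example, if $g$ is Lipschitz, the standard gluing argument bounds the estimation error by a constant times $\sum_{x\in\{0,1\}}\int|\hat F_{Y_x}(y)-F_{Y_x}(y)|\,dy$. For bounded outcomes this is $O_p\big((N^T)^{-1/2}+(N^C)^{-1/2}\big)$, which is the rate that \citet{KT2026} obtain for the two extreme couplings.

\section{Conclusion}

Beyond supermodular and submodular functions, closed forms and fast computation are separate matters. For polynomials of the ICDE that are bounded below, the comonotonic formula is the only closed form for the sharp lower bound (Theorem~\ref{thm:dichotomy}). The sharp lower bound on the kurtosis has no closed form and is NP-hard (Theorem~\ref{thm:kurt}). Even so, the sharp bounds on every semialgebraic joint expectation can be computed in almost-linear time (Theorem~\ref{thm:alg}).

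The negative results concern exact or high-precision values, and their instances use probabilities with many digits. We do not know whether $\klo$ is NP-hard for equally weighted samples. Theorem~\ref{thm:dichotomy} does not classify polynomials that are unbounded below. Finally, Theorem~\ref{thm:alg} is an asymptotic result, and we have not implemented it. Its reduction to sparse networks works with any exact flow solver, but the stated time relies on a solver that is not practical at present.

\newpage
\appendix

\section{Proof}\label{app}

We prove the results section by section, with each lemma placed before the theorems that use it.

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Place $A_k$ and $B_k$ at $\pm(k+1)$, on the horizontal axis for even $k$ and on the vertical axis for odd $k$. Each layer is then a rhombus that contains the previous one and meets it only at their two common nodes. This proves the first sentence of the lemma.

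Let $f_1,\dots,f_4$ be the flows on the arcs in Eq.~\eqref{eq:arcs}, so that $r_k=f_1+f_2$. The nodes of index less than $k$ have total supply zero, so $f_3+f_4=r_k$ as well. Put $t_k=f_1-f_3$ and $t_0=0$. Nonnegativity of the flow and conservation at the nodes $A_k$ give
\begin{equation}\label{eq:fold}
|t_k|\le r_k=t_{k-1}+w_k\quad(1\le k\le m),\qquad t_m=t .
\end{equation}
Conversely, integers $t_k$ that satisfy Eq.~\eqref{eq:fold} define an integer flow by $f_1=\max\{t_k,0\}$, $f_3=\max\{-t_k,0\}$, $f_2=r_k-f_1$, and $f_4=r_k-f_3$.

By induction, $|t_k|\le r_k\le w_1+\dots+w_k$. The choice $t_k=w_1+\dots+w_k$ for $k<m$ allows every $t$ with $|t|\le\sum_kw_k$. This proves the claims on the existence and size of flows.

Since $2w_kr_k-w_k^2=r_k^2-t_{k-1}^2$, we have
\[
C(f)=t^2+\sum_{k=1}^m(r_k^2-t_k^2)\ \ge\ t^2 .
\]
Equality holds exactly when $t_k=\pm(t_{k-1}+w_k)$ for all $k$. We always have $t_{k-1}+w_k>0$, so both signs are allowed at every step. By induction, the resulting values of $t_k$ are exactly the sums $\pm w_1\pm\dots\pm w_k$.
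\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
A planar graph with $N$ nodes and maximum degree at most four can be drawn, in polynomial time, in a grid of area $O(N^2)$ so that nodes are distinct grid points and edges are internally disjoint grid paths \citep{Valiant1981,Tamassia1989}. Enlarge such a drawing by the factor $10$. Each path now consists of straight segments of ten unit edges.

Modify the first segment of the path of $e^*$. In coordinates in which this segment is $(0,0),\dots,(10,0)$, replace the points $(5,0),(6,0)$ by $(4,1),(5,1),(6,1),(7,1)$. The segment now has twelve edges, and the fifth and ninth are perpendicular to the others.

The sites are the integer points on the paths. Because of the enlargement, any two adjacent sites lie on a common segment, and on each segment only consecutive sites are adjacent. This proves (A).

Give every interior site of a path the mass $U$. Give node $v$ the mass $s(v)+U\deg^-(v)$, where $\deg^-(v)$ is its number of incoming arcs. A path of length $2l$ has $l$ odd and $l-1$ even interior sites, and it contributes $U$ to its head. The supplies sum to zero, so (B) follows.

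In a coupling that uses only adjacent pairs, the two edges at an interior site carry $U$ in total. The edges of a path therefore alternate between some $f_e\in[0,U]$ and $U-f_e$. The condition at node $v$ becomes
\[
\sum_{e\text{ out of }v}f_e+\sum_{e\text{ into }v}(U-f_e)=s(v)+U\deg^-(v),
\]
which is flow conservation. This proves (C). Applied to any flow, the same equation shows that nodes with an incoming arc have positive mass. The other nodes have positive mass by admissibility.

An unmodified segment carries $5U$, all in one direction. The modified segment carries $2f_{e^*}$ on its two perpendicular edges and $6U-2f_{e^*}$ on the others. This gives (D). The constant $\omega$ is a signed sum of the total masses of the segments, so $|\omega|\le M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
We show the following by induction on $k$. For a gate of depth at most $k$, finitely many points cut the line into at most $T_k=2^{k(k+5)/2}$ open intervals, and on each of them the gate equals a pole-free rational function of $t$ whose numerator and denominator have degree at most $2^k$.

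This holds for $k=0$. A gate has at most three arguments, and their partitions have a common refinement with at most $3T_{k-1}$ intervals. On each interval, the divisor or the tested argument either vanishes identically or has at most $2^{k-1}$ zeros. After we cut at these zeros, its sign is constant on each piece, and the gate is a rational function of degree at most $2^k$ there. The number of pieces is at most $3(2^{k-1}+1)T_{k-1}\le2^{k+2}T_{k-1}=T_k$.

An output in $\{0,1\}$ is constant on each piece. A circuit of depth $k$ therefore changes its output at most $2T_k$ times along an increasing sequence of inputs. Parity changes $2^m-2$ times, so $k=\Omega(\sqrt m)$.
\end{proof}

For the next proofs, put $\alpha(z)=z_1-z_2$ and $\beta(z)=z_1+z_2$. For an odd site $z$ and an even site $z'$, write
\[
a=\alpha(z)-\alpha(z'),\qquad b=\beta(z)-\beta(z').
\]
Both numbers are odd, and the two sites are adjacent exactly when $|a|=|b|=1$. We have $ab=1$ on horizontal edges and $ab=-1$ on vertical edges. For an arc $e$, let $z_e$ be the first interior site of its path, which is odd. Let $(a_e,b_e)$ be the value of $(a,b)$ on the first edge. By collinearity, the value on the second edge is $(-a_e,-b_e)$.

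We also fix one family of networks. Take $w_k=2^{k-1}$ and $t\in\{1,\dots,2^m-1\}$. The network $\mathcal{N}_m(t)$ is obtained from $\mathcal{F}(w;t)$ by moving the supply $t$ from $A_m$ to a new node, which is joined to $A_m$ by an arc $e^*$. By Lemma~\ref{lem:fold}, it is admissible with $U=2^m$. The sums $\sum_k\pm w_k$ are the odd integers between $-2^m$ and $2^m$, and $C$ is an integer on integer flows. Hence the minimum $C^*(t)$ of $C$ over integer flows satisfies
\begin{equation}\label{eq:parity}
C^*(t)=t^2\ \text{ for odd }t,\qquad C^*(t)\ge t^2+1\ \text{ for even }t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
Apply Lemma~\ref{lem:grid} to $\mathcal{N}_m(t)$, where $m=\Theta(\sqrt n)$ is chosen so that there are at most $n$ sites. Dividing the masses by $M$ gives the probabilities. Only two of them depend on $t$, and both belong to even sites. The expectation of $\ell(Y_1-Y_0)$ is the same for all couplings and is affine in $t$, so we may assume that $\ell=0$.

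\emph{Step 1: making the adjacent pairs the cheapest ones.}
Let $\eta>0$ be small. The function $d\mapsto\psi(d+\eta)-\psi(d-\eta)$ is negative at $d_\pm-\eta$ and positive at $d_\pm+\eta$. Hence there are points $\gamma_\pm\in(d_\pm-\eta,d_\pm+\eta)$ with
\[
\psi(\gamma_\pm-\eta)=\psi(\gamma_\pm+\eta)=:h_\pm .
\]
Put $\gamma=(\gamma_++\gamma_-)/2$ and $\lambda=(\gamma_+-\gamma_-)/2$, and let $h$ be the affine function with $h(\pm1)=h_\pm$. Place a control atom at $\lambda\beta(z)+\eta\alpha(z)$ for each even site $z$. Place a treated atom at $\gamma+\lambda\beta(z)+\eta\alpha(z)$ for each odd site $z$. For small $\eta$, the atoms of each arm are distinct. The ICDE of a pair of sites is $\gamma+\lambda b+\eta a$.

Define the \emph{excess} of a pair as its value of $\psi$ minus $h(b)$. Adjacent pairs have excess zero. All other pairs have positive excess when $\eta$ is small, for the following reasons.
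\begin{itemize}
\item If $b=\pm1$ and $|a|\ge3$, the ICDE is $\gamma_\pm+\eta a$. Since $\gamma_\pm-\eta<d_\pm<\gamma_\pm+\eta$, strict monotonicity near $d_\pm$ gives $\psi(\gamma_\pm+\eta a)>h_\pm$.
\item If $|b|\ge3$, then as $\eta\to0$ the ICDE tends to a point outside $[d_-,d_+]$, where $\psi>0$, while $h(b)\to0$.
\end{itemize}
There are finitely many pairs. We fix $\eta$ and $\rho>0$ so that every nonadjacent pair has excess at least $\rho$. The term $h(b)$ is a function of the treated site plus a function of the control site. Its expectation is thus the same for all couplings and is affine in $t$.

\emph{Step 2: encoding the arc costs.}
Write $C(f)=c_0+\sum_ec_ef_e$. For each arc $e$, move the atom of $z_e$ by $a_e\xi$. The ICDE on the first edge of the path becomes $\gamma+\lambda b_e+a_e(\eta+\xi)$, and the ICDE on the second becomes $\gamma-\lambda b_e-a_e(\eta-\xi)$. No other adjacent pair is affected. For $\xi$ near zero, the excess $\delta_{e,1}(\xi)$ of the first edge is strictly increasing, and the excess $\delta_{e,2}(\xi)$ of the second is strictly decreasing. Both are continuous and vanish at zero.

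For small $\varepsilon>0$, we can therefore choose $\xi_e$ with $\delta_{e,1}(\xi_e)-\delta_{e,2}(\xi_e)=\varepsilon c_e$, and $\xi_e\to0$ as $\varepsilon\to0$. By Lemma~\ref{lem:grid}(C), the coupling that belongs to a flow $f$ has total excess
\[
\varepsilon\sum_ec_ef_e+U\sum_e\delta_{e,2}(\xi_e).
\]
As $\varepsilon\to0$, this tends to zero uniformly in $f$ and $t$. A coupling with integer masses that uses a nonadjacent pair has total excess at least $\rho-o(1)$, again uniformly. For integer $t$, some optimal coupling has integer masses. Hence we can fix $\varepsilon$ so small that
\begin{equation}\label{eq:value}
M\,\lo(g)=k_0+k_1t+\varepsilon\,C^*(t)\qquad\text{for all }t\in\{1,\dots,2^m-1\},
\end{equation}
where $k_0$ and $k_1$ are constants.

\emph{Step 3: counting.}
As the value of a linear program, $\lo(g)$ is piecewise linear in the real variable $t\in[1,2^m-1]$. By Eqs.~\eqref{eq:parity} and~\eqref{eq:value}, it meets a nondegenerate parabola at $2^{m-1}$ points. A line meets such a parabola at most twice, so there are at least $2^{m-2}$ pieces. This proves (A).

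For (B), feed the probabilities, which are affine in $t$, into a circuit for $\lo(g)$. Then compare $M\lo(g)$ with $k_0+k_1t+\varepsilon(t^2+1/2)$. This adds constant depth and computes the parity of $t$. By Lemma~\ref{lem:parity}, the depth is $\Omega(\sqrt m)=\Omega(n^{1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The implication (A)$\Rightarrow$(B) is the classical theorem, and (B)$\Rightarrow$(C) follows from Eq.~\eqref{eq:como}. For (C)$\Rightarrow$(A), suppose that $\psi$ is not convex. A nonconstant polynomial that is bounded below is superlinear, so in both cases $\psi$ is real-analytic and superlinear. By Theorem~\ref{thm:well}, it suffices to verify Assumption~\ref{ass:well}.

The greatest convex minorant of $\psi$ is strictly below $\psi$ at some point $d_0$. Let $\ell$ be a supporting line of this minorant at $d_0$. Suppose that $\psi-\ell$ had no zero in $[d_0,\infty)$. It would then have none in $[d_0-\delta,\infty)$ for some $\delta>0$. By superlinearity, $\ell(d)+\varepsilon(d-d_0+\delta)$ would be a minorant of $\psi$ for small $\varepsilon>0$. This affine function exceeds the greatest convex minorant at $d_0$, which is impossible. The same argument applies on the left, so $\psi-\ell$ has zeros on both sides of $d_0$.

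The zero set is compact by superlinearity, and hence finite by analyticity. Let $d_-$ and $d_+$ be its smallest and largest points. The zeros of $(\psi-\ell)'$ are isolated, which gives the required strict monotonicity near $d_\pm$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kurt}]
\emph{Construction.}
Apply Lemma~\ref{lem:grid}, and translate the sites by a vector with even coordinates so that $\beta(z)\ge4$ for every site. Let the integer $R$ bound $M$, $|c_0|$, and all $|c_e|$, $|\alpha(z)|$, and $\beta(z)$. Put
\[
Z=KR^4,\qquad\lambda=Z^3,\qquad H=Z/2-M,\qquad \xi_e=\frac{4}{Z}\big(c_e+\sigma\omega\,\mathbb{I}(e=e^*)\big),
\]
where $K$ is a large even absolute constant. The constants in $O(\cdot)$ below are absolute and do not depend on $K$. Note that $|\xi_e|\le8R/Z$. The atoms form three groups.
\begin{itemize}
\item The \emph{main copy} has an atom at $\lambda\beta(z)+\alpha(z)$ with the mass of $z$. It is treated if $z$ is odd and control if $z$ is even. The atom of $z_e$ is then moved by $a_e\xi_e$.
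\item The \emph{mirror copy} consists of the negatives of these atoms, with the same masses and arms. We regard them as the atoms of the sites $-z$.
\item The \emph{center} has a control atom of mass $2H$ at $0$ and treated atoms of mass $H$ at $\lambda$ and $-\lambda$. We assign these atoms $\alpha=0$ and $\beta=0,1,-1$, respectively.
\end{itemize}
Each arm has total mass $Z$, and dividing by $Z$ gives two symmetric marginals. Hence $D=Y_1-Y_0$. For every pair of atoms, $b$ is odd and $|D-\lambda b|\le3R$. In particular, $\mu_2>0$. Pairs from different groups have $|b|\ge3$.

The bound $\klo$ is attained at a vertex of $\Pi$. It therefore suffices to consider couplings with integer masses, which we view as populations of $Z$ units. For such a coupling, define
\[
\Phi=\frac{\lambda^2Z}{4}(\kappa-1)=\frac{\lambda^2Z}{4}\cdot\frac{\Var(D^2)}{(\E[D^2])^2}.
\]

\emph{Case 1: some unit has $|b|\ge3$.}
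This unit has $D^2\ge4\lambda^2$. Since $2H>2M$, another unit has both outcomes in the center, and it has $D^2=\lambda^2$. Hence $\Var(D^2)\ge9\lambda^4/(2Z)$. All units have $|D|\le3R\lambda$, so $\Phi\ge\lambda^2/(72R^4)>2M+1$.

In the remaining cases, all units have $|b|=1$ and stay within their group. Put $W=|D|-\lambda$, so that $|W|\le3R$ and $D^2=\lambda^2+2\lambda W+W^2$. Then $\Var(D^2)=4\lambda^2\big(\Var(W)+O(R^3/\lambda)\big)$ and $\E[D^2]=\lambda^2\big(1+O(R/\lambda)\big)$. With sums taken over units, we obtain
\begin{equation}\label{eq:phi}
\Phi=\sum W^2-\frac1Z\Big(\sum W\Big)^2+O(R^3/Z^2).
\end{equation}
The units in the center have $W=0$. Each of the other $2M$ units has $|W-ab|\le8R/Z$.

\emph{Case 2: some unit in a copy uses a nonadjacent pair.}
This unit has $|a|\ge3$, so $\sum W^2\ge2M+8-O(R^2/Z)$. Moreover, $(\sum W)^2/Z\le36R^4/Z=36/K$. Hence $\Phi>2M+1$.

\emph{Case 3: both copies use only adjacent pairs.}
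By Lemma~\ref{lem:grid}(C), these couplings correspond to the pairs of integer flows $(f,f')$. Write $x=f_{e^*}$ and $x'=f'_{e^*}$. The first two edges of the path of $e$ have $|W|=1+\xi_e$ and $|W|=1-\xi_e$, and all other edges have $|W|=1$. Together with Lemma~\ref{lem:grid}(D), this gives
\begin{align*}
\sum W^2&=2M+2U\sum_e(\xi_e^2-2\xi_e)+4\sum_e\xi_e(f_e+f'_e),\\
\sum W&=2\omega+4\sigma(x+x')+O(R^2/Z).
\end{align*}
Substitute these into Eq.~\eqref{eq:phi}. The terms $16\sigma\omega(x+x')/Z$ cancel by the choice of $\xi_{e^*}$. Using $(x+x')^2=2x^2+2x'^2-(x-x')^2$, we find
\begin{equation}\label{eq:phi3}
\Phi=\Phi_0+\frac{16}{Z}\Big\{J(f)+J(f')+(x-x')^2\Big\}+O(R^3/Z^2),
\end{equation}
where $\Phi_0=2M+2U\sum_e(\xi_e^2-2\xi_e)-(4\omega^2+32c_0)/Z$. Since $U$ times the number of arcs is at most $M$, we have $\Phi_0=2M+O(R^2/Z)$.

\emph{Conclusion.}
For large $K$, the error term in Eq.~\eqref{eq:phi3} is at most $1/Z$ in absolute value, and $\Phi_0+15/Z<2M+1$. The expression in braces is a nonnegative integer. If $J(f)=0$ for an integer flow $f$, then the choice $f'=f$ gives $\Phi\le\Phi_0+1/Z$. Otherwise, $\Phi\ge\Phi_0+15/Z$ in all three cases. The lemma follows with
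\[
\kappa^*=1+\frac{4(\Phi_0+8/Z)}{\lambda^2Z},\qquad\zeta=Z^{-8}.
\]
All these numbers have polynomially many bits, and only the masses of the nodes depend on the supplies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kurt}]
(A). Apply Lemma~\ref{lem:kurt} to $\mathcal{N}_m(t)$ with $J(f)=2C(f)-2f_{e^*}^2$. Here $f_{e^*}=t$, so $J\ge0$. By Eq.~\eqref{eq:parity}, we have $\klo<\kappa^*$ exactly when $t$ is odd. There are $O(m^2)$ atoms. They and $\kappa^*$ do not depend on $t$, and the probabilities are affine in $t$. Lemma~\ref{lem:parity} now gives the depth bound.

(B). The problem is in NP, because a vertex of $\Pi$ that attains $\klo$ is a certificate of polynomial size. For hardness, we reduce from \textsc{Partition} \citep{Karp1972}. Given positive integers $x_1,\dots,x_m$, this problem asks whether $\sum_k\pm x_k=0$ for some choice of signs.

Put $\Sigma=\sum_kx_k$, $w_k=2^k\Sigma$, and $w'_k=2^k\Sigma+x_k$. In both sequences, each term exceeds the sum of its predecessors. Take the two networks of Lemma~\ref{lem:fold} for $w$ and $w'$, with costs $C$ and $C'$. Set the supplies of $A_m,B_m,A'_m,B'_m$ to zero, and add the arcs $e^*\colon A'_m\to A_m$ and $B_m\to B'_m$. The result is admissible with $U=1+\sum_kw'_k$.

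In any flow, the two new arcs carry the same amount $t\ge0$. The two halves then carry flows of $\mathcal{F}(w;t)$ and $\mathcal{F}(w';-t)$. By Lemma~\ref{lem:fold}, the function $J=C+C'-2f_{e^*}^2$ is nonnegative. The sets of signed sums are symmetric about zero, so $J$ vanishes at an integer flow exactly when there are signs $\epsilon_k,\epsilon'_k\in\{-1,1\}$ with $\sum_k\epsilon_kw_k=\sum_k\epsilon'_kw'_k$. This equation reads
\[
\Sigma\sum_k(\epsilon_k-\epsilon'_k)2^k=\sum_k\epsilon'_kx_k .
\]
The left side is a multiple of $4\Sigma$, and the right side is at most $\Sigma$ in absolute value. Both sides must therefore vanish, and $\epsilon'$ solves \textsc{Partition}. Conversely, a solution $\epsilon'$ satisfies the equation with $\epsilon=\epsilon'$. Lemma~\ref{lem:kurt} completes the reduction.
\end{proof}

The remaining proofs use three standard facts about semialgebraic sets \citep[Chapters 2, 3, and 7]{Dries1998}.
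\begin{enumerate}
\item[(i)] Every first-order statement about $g$ is equivalent to a Boolean combination of polynomial inequalities. A fixed statement can thus be decided in time $L^{O(1)}$ for rational arguments of $O(L)$ bits.
\item[(ii)] A semialgebraic function on $\mathbb{R}^2$ is $C^2$ on a dense open set.
\item[(iii)] A semialgebraic subset of $\mathbb{R}^2$ with empty interior is a finite union of points, vertical intervals, and graphs of monotone functions. The number of pieces is bounded over any semialgebraic family of such sets.
\end{enumerate}
We also use $\log_2n\le L+1$, which holds because each arm has at most $M$ atoms.

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Call a point regular if it has a neighborhood on which $g$ is $C^2$ and the sign of $\partial^2g/\partial y_1\partial y_0$, in $\{-1,0,1\}$, is constant. By (i) and (ii), the set $\Gamma$ of the other points is semialgebraic and has empty interior. By (iii), it consists of $O(1)$ monotone pieces, uniformly in $\vartheta$. On a closed box that is disjoint from $\Gamma$, the sign is constant by connectedness. Integrating the mixed derivative shows that $g$ is supermodular or submodular on that box.

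Embed the index pairs in a square of side $2^h$, where $n\le2^h<2n$. To each dyadic subsquare that contains an index pair, associate the smallest closed box that contains the corresponding points $(y_{1,i},y_{0,j})$. Starting from the whole square, output a square if it has side one or if its box is disjoint from $\Gamma$. Otherwise, split it into four squares and discard the empty ones. By (i), each test takes time $L^{O(1)}$.

At depth $l$, the boxes are products of at most $2^l$ disjoint intervals on each axis. The boxes met by one monotone piece form a chain in the product order, possibly after reversing one axis. There are thus at most $2^{l+1}$ of them. Hence $O(2^l)$ squares are split at depth $l$, and their children have total size $O(2^h)$. Summing over $l$ gives $O(n)$ tests and total size $O(n\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We treat each rectangle $I\times I'$ of Lemma~\ref{lem:blocks} separately. Subtracting $u_i+v_j$ preserves modularity. After reversing the order of the columns if necessary, we may assume that $S$ is submodular on the rectangle. The minima of all rows and columns of a submodular matrix can be located with $O(|I|+|I'|)$ comparisons of entries \citep{Aggarwal1987}. By (i), each comparison takes time $L^{O(1)}$. Delete the rows and columns whose minimum exceeds $\tau$. This deletes no entry that is at most $\tau$.

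For every remaining row $i$ and remaining columns $j\le k\le j'$, we claim that
\begin{equation}\label{eq:quasi}
S_{ik}\le\max\{S_{ij},S_{ij'}\}+\tau .
\end{equation}
Choose a row $i'$ with $S_{i'k}\le\tau$. If $i'\ge i$, submodularity gives $S_{ik}+S_{i'j'}\le S_{ij'}+S_{i'k}$. If $i'\le i$, it gives $S_{i'j}+S_{ik}\le S_{i'k}+S_{ij}$. In both cases, Eq.~\eqref{eq:quasi} follows because $S\ge0$.

Fix a remaining row $i$, and let $j_0$ be a column where it attains its minimum. By bisection over the remaining columns, find $k_+\ge j_0$ with $S_{ik_+}\le2\tau$ such that the next remaining column, if there is one, has an entry above $2\tau$. This requires no monotonicity: we keep a left end whose entry is at most $2\tau$, and a right end whose entry exceeds $2\tau$ or which lies beyond the last column. Find $k_-\le j_0$ in the same way.

By Eq.~\eqref{eq:quasi}, all remaining entries of the row between $k_-$ and $k_+$ are at most $3\tau$. Suppose that some $j'>k_+$ had $S_{ij'}\le\tau$. Applying Eq.~\eqref{eq:quasi} to $j_0$ and $j'$ would bound the entry after $k_+$ by $2\tau$, which is a contradiction. The same holds on the left. Hence the interval $[k_-,k_+]$ contains every entry of the row that is at most $\tau$.

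Split each row's interval into $O(\log n)$ dyadic intervals of the list of remaining columns. For each dyadic interval, output its product with the set of rows that use it. These rectangles have size $O\big((|I|+|I'|)\log n\big)$. Summing over the rectangles of Lemma~\ref{lem:blocks} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\tau_0=2^{-L-5}$ and $\tau_k=2^k\tau_0$. The algorithm maintains multiples $u_i,v_j$ of $\tau_0$ with $S_{ij}=g_{ij}-u_i-v_j\ge0$. Their gap is
\[
G=\lo(g)-\sum_ip_iu_i-\sum_jq_jv_j=\min_{\pi\in\Pi}\E_\pi[S].
\]
We start from $u_i=0$ and $v_j=-2^L$, so that $G\le2^{L+1}$. The gap will never increase.

\emph{Size of the numbers.}
An optimal vertex of $\Pi$ has an entry of at least $1/M$ in each row and each column. Hence every row $i$ has an entry $S_{ij'}\le MG$, and every column $j$ has an entry $S_{i'j}\le MG$. It follows that
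\[
S_{ij}=S_{ij'}+S_{i'j}-S_{i'j'}+(g_{ij}-g_{ij'}-g_{i'j}+g_{i'j'})\le2MG+2^{L+2}\le\tau_K,
\]
where $K=3L+8$. After each round, we subtract $u_1$ from all $u_i$ and add it to all $v_j$. This leaves $S$ unchanged, and the displayed bound then shows that all $u_i$ and $v_j$ have $O(L)$ bits.

\emph{A sparse approximation of $S$.}
Apply Lemma~\ref{lem:cover} with $\tau=\tau_k$ for $k=0,\dots,K$. Give the rectangles of level $0$ the price $0$, and those of level $k\ge1$ the price $\tau_{k-1}$. Let $\tilde S_{ij}$ be the least price of a rectangle that contains $(i,j)$. The least $k$ with $S_{ij}\le\tau_k$ provides such a rectangle with price at most $S_{ij}$. Conversely, any rectangle of level $k$ that contains $(i,j)$ forces $S_{ij}\le3\tau_k$. Thus
\begin{equation}\label{eq:sandwich}
\tilde S_{ij}\le S_{ij}\le6\tilde S_{ij}+3\tau_0 .
\end{equation}

\emph{Solving the problem with costs $\tilde S$.}
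Build a network with a node of supply $Mp_i$ for each row, a node of supply $-Mq_j$ for each column, and a node of supply zero for each rectangle. Each row of a rectangle has an arc to the rectangle's node, whose cost is the price divided by $\tau_0$. The rectangle's node has an arc of cost zero to each of its columns. There are $O(nL\log^2n)$ arcs. We give them the capacity $M+1$, which no flow reaches.

Every coupling can be routed through cheapest rectangles. Conversely, every integer flow yields a coupling, by pairing inflow with outflow at each rectangle's node in one pass. A minimum-cost integer flow therefore gives a coupling $\pi$ whose entries are multiples of $1/M$ and which attains $\tilde G=\min_{\pi'\in\Pi}\E_{\pi'}[\tilde S]$.

We also need an optimal dual solution. The residual network consists of all arcs, together with the reversals, at negated cost, of the arcs that carry flow. By optimality, it has no negative cycle. Add a root with an arc of cost zero to every node, and let $\phi$ be the distance from the root.

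To compute $\phi$, solve a second flow problem on this graph, in which the root sends one unit to every node and all capacities exceed the number of nodes. An optimal solution decomposes into shortest paths and cycles of cost zero. Along every arc that it uses, $\phi$ therefore increases by exactly the cost of the arc. These arcs reach every node from the root, so a graph search recovers $\phi$.

Put $u'_i=-\tau_0\phi(i)$ and $v'_j=\tau_0\phi(j)$. Along each arc of the first network, $\phi$ increases by at most the cost, with equality if the arc carries flow. Hence $u'_i+v'_j\le\tilde S_{ij}$ and $\sum_ip_iu'_i+\sum_jq_jv'_j=\tilde G$.

\emph{Progress.}
Replace $(u,v)$ by $(u+u',v+v')$. By the first inequality in Eq.~\eqref{eq:sandwich}, the new $S$ is nonnegative. By the second, $G\le6\tilde G+3\tau_0$. The new gap $G'=G-\tilde G$ therefore satisfies $G'\le G$ and
\[
G'-3\tau_0\le\tfrac56\,(G-3\tau_0).
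\]
After $O(L)$ rounds, we have $G\le4\tau_0$. The coupling $\pi$ found in the next round satisfies
\[
\E_\pi[S]\le6\tilde G+3\tau_0\le6G+3\tau_0\le27\tau_0\le2^{-L},
\]
which gives Eq.~\eqref{eq:cert}. Each round makes $O(L)$ calls to Lemma~\ref{lem:cover} and solves two flow problems with $nL^{O(1)}$ arcs and $O(L)$-bit data. The total time is $n^{1+o(1)}L^{O(1)}$.

Finally, suppose that the $g_{ij}$ have a common denominator $M'\le2^L$. Both $\E_\pi[g]$ and $\lo(g)$ are multiples of $1/(MM')$. If we run the algorithm with $2L+1$ in place of $L$, they differ by less than $1/(MM')$ and are therefore equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
All the functions involved are semialgebraic, with the mean as a parameter for central moments. Their values are at most $2^{O(L)}$ in absolute value. For moments of the ICDE and for indicators, the values also have a common denominator of size $2^{O(L)}$. We enlarge $L$ by a constant factor and apply Theorem~\ref{thm:alg} to $g$ and $-g$.

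To impose a support restriction, redefine the function being minimized as $2^{2L+3}$ outside the allowed set. If a coupling with entries that are multiples of $1/M$ violates the restriction, its value is at least $7\cdot2^L$. A coupling that respects the restriction has value at most $2^L$. The output therefore respects the restriction whenever some coupling does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kurt}]
The values of $D$ are multiples of $1/M^2$. By integrality of the vertices, $\mu_2$ and $\mu_4$ lie between $2^{-O(L)}$ and $2^{O(L)}$ on all of $\Pi$. Hence $1\le\klo\le\kup\le2^{O(L)}$.

(A). For $k\ge0$, the minimax theorem gives
\[
V(k):=\max_{\pi\in\Pi}\,(\mu_4-k\mu_2^2)=\min_{0\le a\le\max D^2}\ \up\big(D^4-2kaD^2+ka^2\big).
\]
The function $V$ is decreasing, its slopes are at most $-2^{-O(L)}$, and its root is $\kup$. The function being minimized is convex and $2^{O(L)}$-Lipschitz in $a$, and Theorem~\ref{thm:alg} evaluates it exactly. Ternary search therefore finds $V(k)$ to any accuracy $2^{-O(L)}$ with $O(L)$ evaluations. Bisection in $k$ then locates the root in $O(L)$ steps. If the sign of $V(k)$ cannot be determined at some step, the bound on the slopes shows that $k$ is already within $2^{-L}$ of the root.

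(B). Take a coupling that attains $\klo$, and let $s^*=\mu_2/\mu_4$ under this coupling. For $s=(1+\delta)s^*$, we have $2s\mu_2-s^2\mu_4=(1-\delta^2)/\klo$. The range of possible values of $s^*$ is covered, with $\delta^2\le\varepsilon/2$, by a grid of $O(L\varepsilon^{-1/2})$ dyadic numbers of $O(L)$ bits. At each grid point, evaluate $1-\lo\big((sD^2-1)^2\big)$ exactly by Theorem~\ref{thm:alg}. By Eq.~\eqref{eq:kurt}, the largest of these values lies between $(1-\varepsilon/2)/\klo$ and $1/\klo$. Its reciprocal is within a factor $1+\varepsilon$ of $\klo$.
\end{proof}

\end{document}
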